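# A Projection Proof of the Second-Order Error Formula for Turbo Decoding

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ikeda, Tanaka, and Amari gave a formula for the difference between the true posterior means of the information bits and the means found by turbo decoding, to second order in the two parity log-likelihoods. Their derivation solves an implicit equation to second order. This paper gives a shorter proof in which no equation is solved. A known factorization of the posterior expresses the error exactly, and one orthogonal projection removes the unknown messages from that expression. If the parity log-likelihoods are bounded in absolute value by $\varepsilon\le1$, the formula holds at every stationary point with a remainder $O(\varepsilon^3)$. A supplementary argument shows that, under the same bound, the constant in the remainder for each bit is independent of the block length. The exponent 3 cannot be improved.

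**Key words:** turbo code; MPM decoding; decoding error; orthogonal projection.

## 1. Introduction

The turbo decoder [1] approximates the posterior marginals of the information bits by exchanging messages between two component decoders. Richardson [2] studied its stationary points geometrically. Ikeda, Tanaka, and Amari [3] described them by information geometry, and their main quantitative result, Theorem 6 of Ref. 3, gives the leading term of the decoding error. To obtain it, they expand the mean of the bits in $N+2$ parameters and solve a constraint on that mean to second order. They evaluate the solution at three points, cancel the diagonal terms, and convert the result from natural to expectation parameters. The neglected terms are not estimated. The perturbation analysis has also been applied to low-density parity-check codes [4, 5].

Another line of work treats the error exactly. The posterior can be factorized in terms of the distributions held by the algorithm at a stationary point. This fact appears in Theorem 3 of Ref. 3 and in the reparameterization of Wainwright, Jaakkola, and Willsky [6], and it leads to the loop series [7–9]. Closest to the present paper are the works of Sudderth, Wainwright, and Willsky [8] and of Opper, Paquet, and Winther [10, 11], who expand such a factorization and note that its first-order terms vanish. Section 3.1 below is their idea. These expansions are written in terms of the component posteriors, which depend on the messages, whereas the formula of Ref. 3 is written in terms of the parity log-likelihoods.

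Our contribution is a short passage from the first description to the second. The messages enter the logarithm of a component posterior only through an affine function. Stationarity says that the relative deviation of this posterior from the decoder output is orthogonal to all affine functions. A single projection therefore removes the messages and leaves the deviation unchanged. Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4 gives supplements which that proof does not need. No result of the cited papers is assumed.

## 2. Turbo Decoding and Its Error

### 2.1. Stationary points

Let $\boldsymbol x\in\{-1,+1\}^N$ be the information word. Its posterior distribution has the form

$$p(\boldsymbol x)\propto\exp\bigl(c_0(\boldsymbol x)+c_1(\boldsymbol x)+c_2(\boldsymbol x)\bigr).$$

On a binary symmetric channel, $c_0=\beta\tilde{\boldsymbol x}\cdot\boldsymbol x$ and $c_r=\beta\tilde{\boldsymbol y}_r\cdot\boldsymbol y_r(\boldsymbol x)$ for $r=1,2$. Here $\boldsymbol y_r(\boldsymbol x)\in\{-1,+1\}^L$ is a parity word, a tilde marks a received word, and $\beta>0$ is the channel parameter. We allow $c_0$ to be any linear function and $c_1,c_2$ to be any real functions. MPM (maximum posterior marginal) decoding takes the signs of the mean

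$$\boldsymbol\eta_{MPM}=\sum_{\boldsymbol x}p(\boldsymbol x)\,\boldsymbol x .$$

The turbo decoder holds two messages $\boldsymbol\xi_1,\boldsymbol\xi_2\in\mathbb R^N$, which determine three distributions:

$$
\begin{aligned}
p_0&\propto\exp\bigl(c_0+(\boldsymbol\xi_1+\boldsymbol\xi_2)\cdot\boldsymbol x\bigr),\\
p_1&\propto\exp(c_0+c_1+\boldsymbol\xi_2\cdot\boldsymbol x),\\
p_2&\propto\exp(c_0+c_2+\boldsymbol\xi_1\cdot\boldsymbol x).
\end{aligned}\tag{1}
$$

Decoder $r$ resets $\boldsymbol\xi_r$ so that the factorizable distribution $p_0$ has the same one-bit marginals as $p_r$.

**[Definition 1]** A pair $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ is a *stationary point* if $\boldsymbol x$ has the same mean $\boldsymbol\eta^*$ under $p_0$, $p_1$, and $p_2$.

We fix any stationary point, stable or not, and put $\boldsymbol\theta^*=\boldsymbol\xi_1+\boldsymbol\xi_2$.

### 2.2. The error formula

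For $\boldsymbol\theta\in\mathbb R^N$ and $\boldsymbol v\in\mathbb R^2$, let $\boldsymbol\eta(\boldsymbol\theta,\boldsymbol v)$ be the mean of $\boldsymbol x$ under

$$p(\boldsymbol x;\boldsymbol\theta,\boldsymbol v)\propto\exp(c_0+\boldsymbol\theta\cdot\boldsymbol x+v^1c_1+v^2c_2).$$

All derivatives of $\boldsymbol\eta$ are evaluated at $(\boldsymbol\theta^*,\boldsymbol 0)$, where this distribution is $p_0$. Define the numbers $g_{kk}=\partial\eta_k/\partial\theta^k$, $g^{kk}=1/g_{kk}$, and $A_{kr}=\partial\eta_k/\partial v^r$, and the constant-coefficient operators

$$D_r=\frac{\partial}{\partial v^r}-\sum_k g^{kk}A_{kr}\frac{\partial}{\partial\theta^k}.$$

Theorem 6 of Ref. 3 states that

$$\boldsymbol\eta_{MPM}-\boldsymbol\eta^*\simeq\frac12\sum_{r\ne s}D_rD_s\boldsymbol\eta=D_1D_2\boldsymbol\eta .\tag{2}$$

The sign $\simeq$ means that the parity terms are regarded as small and that contributions of third and higher order are dropped. We express the smallness by

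$$|c_r(\boldsymbol x)|\le\varepsilon\le1\qquad\text{for all }\boldsymbol x\text{ and }r=1,2.\tag{3}$$

On the binary symmetric channel one can take $\varepsilon=\beta L$ when $\beta L\le1$. Nothing is assumed about the size of $c_0$ or of the messages.

### 2.3. Projection

Write $\langle f\rangle$ for the expectation of $f$ under $p_0$, and use the inner product $\langle ff'\rangle$. Put $\boldsymbol z=\boldsymbol x-\boldsymbol\eta^*$. Differentiating $\boldsymbol\eta$ once gives

$$g_{kk}=\langle z_k^2\rangle=1-(\eta_k^*)^2>0,\qquad A_{kr}=\langle z_kc_r\rangle .$$

The bits are independent under $p_0$, so $1,z_1,\dots,z_N$ is an orthogonal basis of the affine functions. The orthogonal projection onto their orthogonal complement is

$$Qf=f-\langle f\rangle-\sum_k g^{kk}\langle z_kf\rangle z_k .\tag{4}$$

Since $\langle|z_k|\rangle=g_{kk}$ and $|z_k|\le2$, we have

$$\max|Qf|\le(2N+2)\max|f|.\tag{5}$$

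## 3. Proof of the Error Formula

In this section, $O(\varepsilon^m)$ denotes a quantity bounded in absolute value by $C\varepsilon^m$, at every $\boldsymbol x$ and in every component, where $C$ depends only on $N$.

### 3.1. Exact expression of the error

Define the relative deviations

$$h_r=\frac{p_r}{p_0}-1,\qquad r=1,2.$$

By Definition 1, an affine function has the same expectation under $p_r$ as under $p_0$. In other words, $h_r$ is orthogonal to all affine functions, and $Qh_r=h_r$.

**[Theorem 1]** At every stationary point,

$$\boldsymbol\eta_{MPM}-\boldsymbol\eta^*=\bigl\langle(\boldsymbol x-\boldsymbol\eta_{MPM})\,h_1h_2\bigr\rangle .\tag{6}$$

(Proof) By Eq. (1), $p\propto p_1p_2/p_0=p_0(1+h_1)(1+h_2)$. Hence

$$\bigl\langle(\boldsymbol x-\boldsymbol\eta_{MPM})(1+h_1+h_2+h_1h_2)\bigr\rangle=\boldsymbol 0.$$

The term $1$ contributes $\boldsymbol\eta^*-\boldsymbol\eta_{MPM}$. The terms $h_1$ and $h_2$ contribute nothing, by orthogonality. ∎

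### 3.2. Elimination of the messages

**[Theorem 2]** Under condition (3), every stationary point satisfies

$$h_r=Qc_r+O(\varepsilon^2).\tag{7}$$

(Proof) The distribution $q_r\propto p_re^{-c_r}$ is factorizable, and $p_r/q_r$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. The ratios of their one-bit marginals obey the same bounds. Since $p_0$ is the product of the marginals of $p_r$, it follows that $|\ln(p_0/q_r)|\le2N\varepsilon$. Thus $|\ln(p_r/p_0)|\le(2N+2)\varepsilon$, and so

$$h_r=\ln(p_r/p_0)+O(\varepsilon^2).$$

Apply $Q$ to both sides. The left side is unchanged. By Eq. (1), $\ln(p_r/p_0)$ is $c_r$ plus an affine function, so it becomes $Qc_r$. The remainder stays $O(\varepsilon^2)$ by Eq. (5). ∎

### 3.3. Second-order term

**[Theorem 3]** Under condition (3), every stationary point satisfies

$$\boldsymbol\eta_{MPM}-\boldsymbol\eta^*=\frac12\sum_{r\ne s}D_rD_s\boldsymbol\eta+O(\varepsilon^3).$$

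(Proof) Put $b_r=Qc_r$. Both $b_r$ and $h_r$ are $O(\varepsilon)$ by Eqs. (5) and (7). Equation (6) therefore shows that $\boldsymbol x-\boldsymbol\eta_{MPM}=\boldsymbol z+O(\varepsilon^2)$. Substituting this and Eq. (7) into Eq. (6) gives

$$\boldsymbol\eta_{MPM}-\boldsymbol\eta^*=\langle\boldsymbol z\,b_1b_2\rangle+O(\varepsilon^3).$$

It remains to recognize the leading term. On the plane $\theta^k=\theta^{*k}-\sum_r g^{kk}A_{kr}v^r$, differentiation with respect to $v^r$ is $D_r$. By Eq. (4), on this plane $p(\boldsymbol x;\boldsymbol\theta,\boldsymbol v)\propto p_0\exp(v^1b_1+v^2b_2)$, so that

$$\boldsymbol\eta-\boldsymbol\eta^*=\frac{\langle\boldsymbol z\exp(v^1b_1+v^2b_2)\rangle}{\langle\exp(v^1b_1+v^2b_2)\rangle}.$$

The numerator has no constant or linear term in $\boldsymbol v$, because $\langle\boldsymbol z\rangle=\langle\boldsymbol zb_r\rangle=\boldsymbol 0$. The denominator equals 1 at $\boldsymbol v=\boldsymbol 0$. The coefficient of $v^1v^2$ is therefore

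$$D_1D_2\boldsymbol\eta=\langle\boldsymbol z\,b_1b_2\rangle ,\tag{8}$$

as required. ∎

This completes the proof of Eq. (2).

## 4. Further Properties of the Error

### 4.1. Dependence on the block length

The constant in Theorem 3 depends on $N$ because Eq. (7) is a pointwise estimate. An estimate in mean square removes this dependence.

**[Theorem 4]** There is an absolute constant $C$ such that, under condition (3), for every $N$, every stationary point, and every bit $i$,

$$\bigl|\eta_{i,MPM}-\eta_i^*-D_1D_2\eta_i\bigr|\le C\varepsilon^3 .$$

(Proof) In this proof all implied constants are absolute, and $\|f\|=\langle f^2\rangle^{1/2}$. Fix $r$, take $q_r$ as in Theorem 2, and write $p_r=q_r(1+d)$. Then $\ln(1+d)$ is $c_r$ plus a constant and is at most $2\varepsilon$ in absolute value. Hence, pointwise,

$$d=O(\varepsilon),\qquad d=c_r+\text{const}+O(\varepsilon^2).\tag{9}$$

Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $x_k$ under $q_r$. With respect to $q_r$, the functions $(x_k-\mu_k)/\sigma_k$ are orthonormal, and their inner products with $d$ are $(\eta_k^*-\mu_k)/\sigma_k$. The variance of a bit is four times the product of its two probabilities, so the bounds on the marginals in Theorem 2 give $\sigma_k^2\le e^{4\varepsilon}g_{kk}$. By Bessel's inequality,

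$$S:=\sum_k g^{kk}(\mu_k-\eta_k^*)^2\le e^{4\varepsilon}\max d^2=O(\varepsilon^2).$$

Both $q_r$ and $p_0$ are factorizable, and their ratio is

$$w=\frac{q_r}{p_0}=\prod_k\bigl(1+g^{kk}(\mu_k-\eta_k^*)z_k\bigr).$$

When this product is expanded, its terms are mutually orthogonal under $p_0$. Their squared norms sum to $\prod_k\bigl(1+g^{kk}(\mu_k-\eta_k^*)^2\bigr)\le e^S$. The constant term contributes 1 to this sum and the linear terms contribute $S$. Consequently,

$$\|w-1\|^2\le e^S-1=O(\varepsilon^2),\qquad \|Qw\|^2\le e^S-1-S=O(\varepsilon^4).$$

Applying $Q$ to $1+h_r=w(1+d)$ gives

$$h_r=Qd+Qw+Q\bigl((w-1)d\bigr).$$

An orthogonal projection does not increase the norm. With $b_r=Qc_r$, Eq. (9) and the bounds on $w$ thus yield

$$\|h_r-b_r\|=O(\varepsilon^2),\qquad\|b_r\|\le\varepsilon .$$

Finally, put $\Delta_i=\eta_{i,MPM}-\eta_i^*$. The Cauchy–Schwarz inequality gives $\langle|h_1h_2-b_1b_2|\rangle=O(\varepsilon^3)$ and $|\langle b_1b_2\rangle|\le\varepsilon^2$. Applied to Eq. (6), it also gives $\Delta_i=O(\varepsilon^2)$. By Eqs. (6) and (8),

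$$\Delta_i-D_1D_2\eta_i=\bigl\langle(x_i-\eta_{i,MPM})(h_1h_2-b_1b_2)\bigr\rangle-\Delta_i\langle b_1b_2\rangle=O(\varepsilon^3).\qquad∎$$

### 4.2. Order of the remainder

The exponent 3 in Theorems 3 and 4 is the best possible. Take $N=4$ and

$$c_0=0,\qquad c_1=\frac\varepsilon2(x_1x_2+x_2x_3),\qquad c_2=\varepsilon\,x_1x_3x_4 .$$

By symmetry, $\boldsymbol\xi_1=\boldsymbol\xi_2=\boldsymbol 0$ is a stationary point. There $p_0$ is uniform, $\boldsymbol\eta^*=\boldsymbol 0$, and $Qc_r=c_r$, so Eq. (8) gives $D_1D_2\eta_4=\langle x_4c_1c_2\rangle=0$. Under $p$, the three signs $x_1x_2$, $x_2x_3$, and $x_1x_3x_4$ are independent, and their product is $x_4$. The remainder for the fourth bit is therefore

$$\eta_{4,MPM}=\tanh^2(\varepsilon/2)\tanh\varepsilon=\frac{\varepsilon^3}{4}+O(\varepsilon^5).$$

### 4.3. More than two component decoders

The setting of Refs. 4 and 5 has $K$ parity terms, with $p\propto\exp(c_0+c_1+\dots+c_K)$. Put $\boldsymbol\theta^*=\sum_r\boldsymbol\xi_r$ and

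$$p_0\propto\exp(c_0+\boldsymbol\theta^*\cdot\boldsymbol x),\qquad p_r\propto\exp\bigl(c_0+c_r+(\boldsymbol\theta^*-\boldsymbol\xi_r)\cdot\boldsymbol x\bigr).$$

A stationary point is one at which $p_0,\dots,p_K$ have a common mean $\boldsymbol\eta^*$. The operators $D_r$ are defined as before, with $\boldsymbol v\in\mathbb R^K$.

**[Theorem 5]** If $|c_r|\le\varepsilon\le1$ for $r=1,\dots,K$, the formula of Theorem 3 holds at every stationary point, with a constant depending only on $N$ and $K$.

(Proof) Theorem 2 concerns one index at a time and Eq. (8) one pair of indices, so their proofs are unchanged. Now $p\propto p_0\prod_r(1+h_r)$, and products of three or more of the $h_r$ are $O(\varepsilon^3)$. The proof of Theorem 1 gives

$$\boldsymbol\eta_{MPM}-\boldsymbol\eta^*=\sum_{r<s}\bigl\langle(\boldsymbol x-\boldsymbol\eta_{MPM})h_rh_s\bigr\rangle+O(\varepsilon^3).$$

As in Theorem 3, each summand equals $D_rD_s\boldsymbol\eta+O(\varepsilon^3)$. ∎

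## 5. Conclusions

The error formula of Ikeda, Tanaka, and Amari follows from two properties of the projection $Q$: it fixes $p_r/p_0-1$, and it maps $\ln(p_r/p_0)$ to $Qc_r$. The messages never have to be computed, and the terms with $r=s$, which the original derivation produces and then cancels, never arise. The same steps supply the remainder estimate.

The individual tools are familiar. Besides the factorization credited in Section 1, bounding a message by the range of its factor is standard in the analysis of belief propagation [12], and the orthogonal expansion in Section 4.1 is that of Bahadur [13]. Projections of log-messages in the Fisher metric have recently been used to design message-passing rules [14].

Like the original formula, Theorems 2 to 5 concern weak parity terms. They do not describe long codes at practical noise levels, where $\beta L$ is large. Equation (6) remains exact in that regime, but a different estimate of $h_1h_2$ would be needed there.
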